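# On resets in moving-average models with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ling and Tong showed that a threshold moving-average model has a unique strictly stationary and ergodic solution, given by an explicit series. This note gives a shorter proof of their full theorem, in which the solution is found in finitely many steps and the series is read off afterwards.

**Keywords:** ACF; coupling from the past; ergodicity; feedback; stationarity; thresholds; uniqueness.

## 1. Introduction

A moving average in the sense of Slutsky [11] is a function of finitely many independent shocks, so its stationarity and ergodicity are immediate. Feedback through a threshold, in the manner of Tong [12], changes this. In a threshold moving-average (TMA) model, the current regime is selected by an earlier observation, whose regime was selected by a still earlier one. Even the existence of a solution then needs proof.

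Liu and Susko [9] and Ling [7] obtained stationary solutions, and Ling, Tong and Li [8] proved ergodicity for first-order models under extra conditions. Li, Ling and Tong [6] settled the two-regime model for every order and delay, with no restriction on the coefficients. (Li [5] later returned to the subject. We have not had access to that note, so our comparison is with [6], the simplest proof known to us.)

The proof in [6] starts from a series which ought to equal the regime indicator, and has five stages:

1. A geometric moment bound and the Cauchy criterion give convergence in $L^1$.
2. A second summation gives almost sure convergence.
3. An induction shows that the sum takes only the values 0 and 1.
4. A process is built from the sum, and its regime indicator is shown to be that sum.
5. A further limit gives uniqueness.

Brandt's theorem [3] on affine recursions could be quoted for the almost sure convergence, but stages 3 and 4 would remain.

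In this note, we construct the solution first. Whenever the two regimes propose values on the same side of the threshold, two consecutive steps of the model compose to a *constant map*. This one fact gives both existence and uniqueness. The series is then the expansion of an indicator that already exists, with a remainder that is eventually zero. Stages 3 and 4 disappear, stages 1 and 2 give way to bounded convergence, and stage 5 becomes one line. No moment estimate or general stability theorem is used.

Iterating backwards until the initial value is forgotten is a classical device. It underlies Borovkov's renovating events [2] and the coupling from the past of Propp and Wilson [10], and Debaly and Truquet [4] discuss it for categorical time series. The indicator recursion (A.1) and the use of well-separated times to obtain independence come from [6]. Our contribution is to identify the constant map in the TMA model and to base the proof on it.

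Section 2 states the theorem. Section 3 recovers the two decay results of [6] from the same construction, and Section 4 contains closing comments. The proofs are in the Appendix.

## 2. Stationarity and ergodicity of TMA($q$) models

Let $\{e_n, n\in\mathbb Z\}$ be i.i.d. real random variables. The TMA($q$) model is

$$
y_n=\begin{cases}
\mu_1+e_n+\sum_{i=1}^q\phi_ie_{n-i}, & \text{if } y_{n-d}\le r,\\[3pt]
\mu_2+e_n+\sum_{i=1}^q\psi_ie_{n-i}, & \text{if } y_{n-d}>r,
\end{cases}\tag{2.1}
$$

with integers $q,d\ge1$ and arbitrary real $r,\mu_1,\mu_2,\phi_i,\psi_i$. A *solution* is any sequence of random variables satisfying (2.1) a.s. for all $n\in\mathbb Z$. It is not assumed to be stationary or causal.

As in [6], write

$$
a_n=\mu_2+e_n+\sum_{i=1}^q\psi_ie_{n-i},\qquad
b_n=\mu_1+e_n+\sum_{i=1}^q\phi_ie_{n-i},
$$

$$
U_n=\mathbf 1(a_n\le r),\qquad W_n=\mathbf 1(b_n\le r)-\mathbf 1(a_n\le r).
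$$

Then (2.1) reads

$$
y_n=F_n(y_{n-d}),\qquad\text{where } F_n(x)=a_n+(b_n-a_n)\mathbf 1(x\le r).\tag{2.2}
$$

Call $n$ a *reset* if $W_n=0$, that is, if $a_n$ and $b_n$ lie on the same side of $r$. A reset has probability

$$
p=\mathbb P(a_n\le r,\ b_n\le r)+\mathbb P(a_n>r,\ b_n>r).
$$

The main theorem of [6] is as follows.

**Theorem 2.1** (Li, Ling and Tong). *If $p>0$, then model (2.1) has an a.s. unique solution. This solution is strictly stationary and ergodic, and*

$$
y_n=\mu_2+e_n+\sum_{i=1}^q\psi_ie_{n-i}
+\Big[(\mu_1-\mu_2)+\sum_{i=1}^q(\phi_i-\psi_i)e_{n-i}\Big]\alpha_{n-d}\quad\text{a.s.},\tag{2.3}
$$

*where the series*

$$
\alpha_{n-d}=\sum_{j=1}^\infty\Big(\prod_{s=1}^{j-1}W_{n-sd}\Big)U_{n-jd}\tag{2.4}
$$

*converges a.s. and in $L^1$. An empty product equals 1.*

No moment or density is required of $e_0$. The condition $p>0$ holds whenever $e_0$ is unbounded below, and so in particular when it has an everywhere positive density. Indeed, $M=\max(a_0-e_0,\,b_0-e_0)$ is independent of $e_0$, and $p\ge\mathbb P(e_0\le r-M)>0$.

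The condition is also necessary for a.s. uniqueness. Suppose that $p=0$ and that $\{y_n\}$ is a solution. Let $y_n'=a_n+b_n-y_n$ be the value not selected at time $n$. Almost surely, $y'_{n-d}$ and $y_{n-d}$ lie on opposite sides of $r$, so $F_n(y'_{n-d})=y'_n$. Thus $\{y_n'\}$ is a second solution, and it differs from the first at every time.

## 3. The ACF of TMA($q$) models

Resets also control the autocorrelation function (ACF) and the joint distributions. For $n\ge(q+1)(d+1)$, put

$$
m_n=\Big\lfloor\frac{n-q-1}{(q+1)d}\Big\rfloor .
$$

**Theorem 3.1.** *Let $p>0$ and $n\ge(q+1)(d+1)$. For all Borel sets $A$ and $B$,*

$$
|\mathbb P(y_0\in A,\ y_n\in B)-\mathbb P(y_0\in A)\,\mathbb P(y_n\in B)|\le(1-p)^{m_n}.
$$

*If also $\mathbb Ee_0^2<\infty$, then*

$$
|\operatorname{Cov}(y_0,y_n)|\le\big[\operatorname{Var}(y_0)\,\mathbb E(b_0-a_0)^2\big]^{1/2}(1-p)^{m_n/2}.
$$

The second bound gives the exponential decay of the ACF in Theorem 3.1 of [6]. The first gives Theorem 3.2 of [6], uniformly over the sets, with the weaker condition $p>0$ replacing a continuous, bounded and positive density.

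## 4. Concluding remarks

The hypothesis of Li, Ling and Tong says exactly that resets can occur. A reset at time $t$ determines $y_{t+d},y_{t+2d},\ldots$ from the shocks $e_{t-q},e_{t-q+1},\ldots$ alone. Each observation can therefore be computed from a finite but random number of shocks, and the series (2.4) is almost surely a finite sum. That number need not be bounded, which allows the ACF to continue past lag $q$. Its tail is geometrically bounded, which forces the ACF to decay exponentially.

## Appendix: Proofs of theorems

We quote one textbook fact (Billingsley [1], Theorem 36.4): if $\{e_n\}$ is i.i.d. and $g$ is measurable, then $\{g(e_n,e_{n-1},\ldots)\}$ is strictly stationary and ergodic.

### A.1. Proof of Theorem 2.1

*Construction.* For fixed $n$, the variables $W_{n-i(q+1)d}$, $i\ge1$, depend on disjoint blocks of shocks. They are therefore independent, and each vanishes with probability $p>0$. Hence, almost surely, for every $n\in\mathbb Z$ there is a $j\ge1$ with $W_{n-jd}=0$. We work on this event.

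If $W_t=0$, both values of $F_t$ lie on the same side of $r$, so $F_{t+d}\circ F_t$ is constant. Taking $t=n-jd$, we see that the maps

$$
G_{n,k}=F_n\circ F_{n-d}\circ\cdots\circ F_{n-kd},\qquad k\ge j,
$$

are all equal to one constant. Define $y_n$ to be that constant.

*Existence, uniqueness and ergodicity.* Taking $k$ large in $G_{n,k}=F_n\circ G_{n-d,k-1}$ gives $y_n=F_n(y_{n-d})$, so $\{y_n\}$ is a solution. Any solution $\{\tilde y_n\}$ a.s. satisfies $\tilde y_n=G_{n,k}(\tilde y_{n-(k+1)d})=y_n$ for large $k$. Finally, $y_n=\lim_kG_{n,k}(0)$ is the same measurable function of $(e_n,e_{n-1},\ldots)$ for every $n$, so $\{y_n\}$ is strictly stationary and ergodic.

*The series.* Let $I_n=\mathbf 1(y_n\le r)$. Checking the cases $I_{n-d}=0$ and $I_{n-d}=1$ gives

$$
I_n=U_n+W_nI_{n-d}.\tag{A.1}
$$

Applying (A.1) $k$ times yields

$$
I_{n-d}-\sum_{j=1}^k\Big(\prod_{s=1}^{j-1}W_{n-sd}\Big)U_{n-jd}
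=\Big(\prod_{s=1}^{k}W_{n-sd}\Big)I_{n-(k+1)d}.
$$

The right side has modulus at most 1 and is zero once the product reaches a reset. So (2.4) converges to $I_{n-d}$ a.s., and in $L^1$ by bounded convergence. Substituting $I_{n-d}=\alpha_{n-d}$ in (2.2) gives (2.3). $\square$

### A.2. Proof of Theorem 3.1

As in [6], we compare $y_n$ with a variable independent of $y_0$. Let $k=(q+1)m_n$ and

$$
x_n=F_n\circ F_{n-d}\circ\cdots\circ F_{n-kd}(0),\qquad
D=\{W_{n-i(q+1)d}\ne0\text{ for all }1\le i\le m_n\}.
$$

By the construction in A.1, $\mathbb P(D)=(1-p)^{m_n}$, and $y_n=x_n$ a.s. outside $D$. Since $n-kd-q\ge1$, the vector $(x_n,a_n,b_n,\mathbf 1_D)$ is a function of $e_1,\ldots,e_n$, and so is independent of $y_0$. Hence, whenever $f(y_0)$, $h(y_n)$ and $h(x_n)$ are square integrable,

$$
\operatorname{Cov}(f(y_0),h(y_n))=\mathbb E\big\{[f(y_0)-\mathbb Ef(y_0)]\,[h(y_n)-h(x_n)]\big\}.\tag{A.2}
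$$

For $f=\mathbf 1_A$ and $h=\mathbf 1_B$, the integrand has modulus at most $\mathbf 1_D$. This proves the first bound.

Now let $\mathbb Ee_0^2<\infty$. Both $x_n$ and $y_n$ belong to $\{a_n,b_n\}$, so they are square integrable and $|y_n-x_n|\le|b_n-a_n|\mathbf 1_D$. Taking $f$ and $h$ to be the identity in (A.2), independence gives

$$
|\operatorname{Cov}(y_0,y_n)|\le\mathbb E|y_0-\mathbb Ey_0|\cdot\mathbb E\big(|b_n-a_n|\mathbf 1_D\big).
$$

The Cauchy–Schwarz inequality, applied to each factor, proves the second bound. $\square$
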